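\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\prf}{\par\noindent{\bf Proof. }}
\newcommand{\bbox}{\hfill\rule{0.4em}{0.6em}\par\medskip}

\title{A universality theorem for the Fourier modes of directed graphs
and lower bounds for their computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the guarantees of the algorithm PS-DCA of Qi, Huang, Yang and
Huang can be improved for its main application, the computation of graph Fourier
modes by successive minimization of the directed variation. We work with the
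standard inner product. We first show that this problem is universal. Every
rational polytope containing the origin, even one given as a projection, is the
unit ball of a mode problem of a directed graph of polynomial size, up to a
similarity and an exponentially small Hausdorff error. The index of the mode
grows with the graph. The graph can be unweighted, or it can be strongly
connected with uniquely determined earlier modes.

We use this to construct mode problems on $n$ vertices, with initial points, in
which every critical point below the initial value is nearly optimal. Yet, for
all step sizes, the algorithm without its DCA step stays a factor
$2^{\Omega(n)}$ above the optimum for $2^{\Omega(n)}$ iterations. With the DCA
step, run in a random orthonormal basis, the same holds with high probability
for the factor $\Omega(\sqrt{n/\log n})$. Finally, the lowest modes are hard for
all polynomial-time algorithms. Under the exponential time hypothesis, the second
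frequency cannot be approximated within $n^{1/(\log\log n)^{C}}$, for some
constant $C$. With weights in binary, the third is NP-hard to approximate within
$2^{p(n)}$, for every polynomial $p$.

\medskip
{\bf key words:} Fractional programming, graph Fourier modes, directed
variation, universality, iteration complexity, hardness of approximation
\end{abstract}

\section{Introduction}

The Fourier modes of a directed graph are obtained by minimizing one positively
homogeneous convex function on a decreasing sequence of spheres. For a graph with
$n$ vertices and weights $w_{ij}\ge0$, this function is the directed
variation~\cite{SBD}
\[
T(x)=\sum_{i,j=1}^n w_{ij}[x_i-x_j]_+ .
\]
Starting from $u_1=\bfone/\sqrt n$, the $k$-th mode $u_k$ is a solution of
\begin{equation}\label{mode}
\mu_k=\min_{x\in X_k}T(x),\quad\text{s.t.}~~\|x\|=1,
\qquad X_k=\{u_1,\dots,u_{k-1}\}^\perp ,
\end{equation}
and we call $\mu_k$ the $k$-th frequency. These are the $(T,I)$-graph Fourier
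modes of \cite{GON}. On undirected graphs they form the $\ell_1$ Fourier basis of
\cite{YQHH}. Problem \eqref{mode} amounts to minimizing the ratio
$E(x)=T(x)/\|x\|$ over $X_k\setminus\{0\}$.

Ratios of this kind are usually minimized by inverse power or proximal
iterations \cite{HB,BLUB}. Qi, Huang, Yang and Huang \cite{QHYH} proposed PS-DCA,
in which each proximal-subgradient step is followed by one step of the difference
of convex functions algorithm (DCA) started at the origin. Without the second
step the method is called PSA. They proved that, under boundedness assumptions on
the parameters, both methods converge to a critical point of \eqref{mode} if $T$
has finitely many zeros on the feasible sphere. In their experiments PS-DCA takes
two to four iterations on average and avoids poor local minimizers. Its success
depends on a direction $w$, which they select from an orthonormal basis of $X_k$,
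and they propose the design of better bases and selection rules as a research
problem. Two questions arise. Can convergence be strengthened to a polynomial
bound on the number of iterations? Can some selection rule guarantee a good
solution?

Finite termination, without a polynomial bound, is known for other methods that
minimize an $\ell_1$ norm on the sphere \cite{TV,CPQ}. On the negative side,
approximation is hard for the maximum Euclidean norm on a polytope \cite{Br}, and
for the $\ell_1/\ell_2$ ratio on an arbitrary input subspace \cite{Bh}. Exact
computation of the second mode is NP-hard if the Euclidean normalization is
replaced by the $\ell_1$ norm \cite{AD}. These results do not settle the two
questions. In \eqref{mode} the subspace cannot be prescribed, because it is
produced by the same graph that defines the objective.

In this paper, we answer both questions negatively for directed graphs, the
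second for polynomial-time rules and under the exponential time hypothesis (ETH).
Our main construction shows that the restriction on the subspace gives no useful
structure. The earlier modes can be made to enforce any system of linear
inequalities. As a result, the unit ball $\{x\in X_k\mid T(x)\le1\}$ can imitate
any rational polytope containing the origin, to exponential accuracy, on a graph
of polynomial size and with $k$ growing (Theorem~\ref{univ}).

Applying this to a polygon with exponentially many sides, we obtain instances and
initial points on which PSA needs $2^{\Omega(n)}$ iterations for every choice of
step sizes. With high probability, so does PS-DCA with a random basis
(Theorem~\ref{slow} and Corollary~\ref{slowcor}). The convergence theorem of
\cite{QHYH} for \eqref{mode} can therefore be improved to finite termination
(Theorem~\ref{finite}), but not to a subexponential bound.

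For the second mode, the approximation ratio $O(n^{1/4}\sqrt{\log n})$ is
attainable in polynomial time. We show that an almost polynomial ratio is
unavoidable under ETH, by a reduction from the densest subgraph problem and a
theorem of Manurangsi \cite{Man} (Theorem~\ref{second}). The third frequency is
NP-hard to approximate within any factor $2^{p(n)}$, $p$ a polynomial, when only
the graph is given (Theorem~\ref{third}).

Section~\ref{prelim} fixes the notation and recalls the algorithm.
Section~\ref{secuniv} proves the universality theorem. Section~\ref{seciter}
treats the number of iterations, and Section~\ref{secapp} the approximation of
low frequencies. Section~\ref{conclud} states what remains open. Two technical
arguments are placed in the appendices.

\section{Notations and preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hausdorff distance and
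$e_v$ for the coordinate vector of a vertex $v$. An arc $i\to j$ of weight
$w_{ij}$ contributes $w_{ij}[x_i-x_j]_+$ to $T$. Subdifferentials and proximal
operators refer to the restriction of $T$ to $X_k$, and $m=\dim X_k$. Since $T$
is convex and positively homogeneous, a vector $g\in X_k$ satisfies
\begin{equation}\label{subd}
g\in\partial T(x)\iff \langle g,x\rangle=T(x)~\text{ and }~
\langle g,y\rangle\le T(y)~~\forall y\in X_k .
\end{equation}
A unit vector $x\in X_k$ is a \emph{critical point} if $E(x)x\in\partial T(x)$.
The \emph{unit ball} of problem \eqref{mode} is
\[
K=\{x\in X_k\mid T(x)\le 1\}.
\]
It is bounded if and only if $\mu_k>0$, and then $1/\mu_k=\max_{y\in K}\|y\|$. In
that case the point $p=x/T(x)$ has norm $1/E(x)$, and by \eqref{subd}
\begin{equation}\label{crit}
x\text{ is critical}\iff\langle p,y-p\rangle\le0\quad\forall y\in K .
\end{equation}

For problem \eqref{mode}, PS-DCA \cite[Algorithm 1]{QHYH} has the following form.
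Given a unit vector $x^i\in X_k$, choose $\lambda_i,\rho_i>0$ and $w^i\in X_k$
with $\|w^i\|\le1$, and compute
\[
l^i=\prox_{\lambda_iT}\big((1+\lambda_iE(x^i))x^i\big),\qquad
t^i=\prox_{T/\rho_i}\big(E(l^i)w^i/\rho_i\big).
\]
Then $x^{i+1}=t^i/\|t^i\|$ if $T(t^i)-E(l^i)\|t^i\|<-\epsilon'$, and
$x^{i+1}=l^i/\|l^i\|$ otherwise. We allow any $\epsilon'\ge0$. PSA is the case
$w^i=0$. The selection rule \cite[Algorithm 3]{QHYH} fixes an orthonormal basis
$V$ of $X_k$ and always takes a vector of $V$, up to sign, as $w^i$.

We need three known facts. The first is Hoffman's error bound \cite{Hof}.

\begin{lem}\label{hoffman}
Let $A$ be an integer matrix with $N$ columns whose rows have $\ell_1$ norm at
most $4$, and let $\Lambda=N4^N$. If $\{v\mid Av\le b\}$ is nonempty, then every
$v\in\br^N$ is within $\ell_\infty$ distance $\Lambda\|[Av-b]_+\|_\infty$ of it.
\end{lem}

Indeed, by \cite[\S10.4]{Sch} the constant can be taken to be $N$ times the
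largest absolute entry of the inverse of a nonsingular submatrix. Cramer's rule
and Hadamard's inequality bound these entries by $4^N$.

The second is the level set decomposition (see \cite{HS}). For a nonempty proper
set $S$ of vertices, put
\[
\cut(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad
\chi_S=\bfone_S-\frac{|S|}n\bfone,\qquad\text{so that}\quad
\|\chi_S\|^2=\frac{|S|(n-|S|)}n .
\]
If $S_h$ are the proper upper level sets of $x\in X_2$, and $\theta_h>0$ are the
gaps between its consecutive values, then
\begin{equation}\label{level}
x=\sum_h\theta_h\chi_{S_h},\qquad T(x)=\sum_h\theta_h\,\cut(S_h).
\end{equation}
The triangle inequality gives $\mu_2=\min_SE(\chi_S)$. Its equality case shows
that, if $\mu_2>0$, every second mode is a positive multiple of some $\chi_S$.

The third concerns the largest number $D(G,s)$ of edges spanned by $s$ vertices
of an undirected graph $G$ with $N$ vertices.

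\begin{thm}[Manurangsi \cite{Man}]\label{dks}
There is a constant $C>0$ such that, under ETH, no polynomial-time algorithm
approximates $D(G,s)$ within $N^{1/(\log\log N)^C}$. Under Gap-ETH, none
approximates it within $N^{o(1)}$.
\end{thm}

\section{Universality of the graph Fourier mode problem}\label{secuniv}

We begin by encoding inequalities in modes. Consider variables $y_0,y_1,\dots$
and $M$ inequalities of the form
\[
\ell_j(y):=y_\alpha+y_{\alpha'}-y_\beta-y_{\beta'}\le0,\qquad j=1,\dots,M,
\]
where the four indices depend on $j$ and need not be distinct. We call such
inequalities \emph{balanced}, and put $F(y)=\sum_j[\ell_j(y)]_+$.

The \emph{graph of the system} has one vertex for each variable, called a centre,
and one isolated vertex $o$. For the $j$-th inequality it has four further
vertices $a_j,a_j',b_j,b_j'$, called leaves, and four arcs of weight one:
\[
\alpha\to a_j,\qquad \alpha'\to a_j',\qquad b_j\to\beta,\qquad b_j'\to\beta' .
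\]
This graph is a disjoint union of stars. Define a linear map
$y\mapsto\Phi y\in\br^n$ as follows. Give each centre and all its leaves the
value of the variable, subtract the mean of these $n-1$ values, and put $0$ at
$o$. Neither $\ell_j$ nor $\Phi$ changes if a constant is added to all variables.

\begin{lem}\label{gadget}
The vectors
\begin{equation}\label{modes}
u_1,\qquad u_2=\frac{\chi_{\{o\}}}{\|\chi_{\{o\}}\|},\qquad
u_{j+2}=\tfrac12(e_{a_j}+e_{a_j'}-e_{b_j}-e_{b_j'})\quad(1\le j\le M)
\end{equation}
are a valid choice of the first $M+2$ modes. For $k=M+3$ the following hold.

(1) If $x\in X_k$ has values $y$ at the centres, then
\[
F(y)\le T(x),\qquad \|x-\Phi y\|\le 2T(x)+\sum_j|\ell_j(y)| .
\]

(2) Every $y$ is, up to an additive constant, the vector of values at the centres
of some $x\in X_k$ with $T(x)=F(y)$.
\end{lem}
\prf
The vectors \eqref{modes} are orthonormal and $T$ vanishes at each of them, so
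they solve their problems \eqref{mode}. Their orthogonal complement is
\[
X_k=\{x\mid \langle\bfone,x\rangle=0,~x_o=0,~
x_{a_j}+x_{a_j'}=x_{b_j}+x_{b_j'}~~\forall j\}.
\]
For an arc $e$, let $\Delta_e$ be the value of $x$ at its tail minus the value at
its head. If $x\in X_k$, the four numbers $\Delta_e$ of the $j$-th inequality add
up to $\ell_j(y)$. Hence $F(y)\le\sum_e[\Delta_e]_+=T(x)$. Subtracting the mean
is an orthogonal projection, so
\[
\|x-\Phi y\|\le\sum_e|\Delta_e|=2T(x)-\sum_j\ell_j(y).
\]
This proves (1). For (2), give $a_j$ the value $y_\alpha-\ell_j(y)$, give all
other leaves the values of their centres, subtract the mean, and put $x_o=0$.
\bbox

A \emph{description} of a polytope $P\subset\br^d$ is a system of linear
inequalities with integer data, in variables $(z,\xi)$, whose solution set is
nonempty and bounded and has projection $P$ on the $z$ coordinates. Its
\emph{size} $\sigma$ is the number of variables and rows plus the total number of
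binary digits of the nonzero data. We write $P_0=\conv(P\cup\{0\})$.

\begin{thm}[Universality]\label{univ}
Let a description of size $\sigma$ of $P\subset\br^d$ and an integer $r\ge1$ be
given. In time polynomial in $\sigma$ and $r$ one can construct a directed graph
with $n$ vertices, $r\le n=O(d(\sigma+r))$, an index $k\le n/4+3$, modes
$u_1,\dots,u_{k-1}$, and a number $c\in(0,1]$ with $c^2$ rational, such that
\[
d_H(cK,\,JP_0)\le2^{-r}
\]
for a linear isometry $J:\br^d\to\br^n$. In particular $\mu_k>0$. Either one of
the following properties can be required.

(a) The graph is an unweighted disjoint union of stars.

(b) The graph is strongly connected with rational weights, and each of
$u_2,\dots,u_{k-1}$ is the unique solution of its problem \eqref{mode}.
\end{thm}
\prf
We prove version (a). Version (b) is derived from it in Appendix~\ref{appA}. The
construction has three scales. The description of $P$ lives at scale $1$, the
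coordinates $z$ are magnified to scale $2^L$ so that they dominate the norm, and
violations are paid for at scale $\delta=2^{-L}$. The integer $L\ge r$ is fixed
at the end. We always translate the variables so that $y_0=0$.

\emph{Step 1: the inner system.} Multiply the right-hand sides of the description
by a new variable $t$, and add the inequality $t\ge0$. In each row, move terms so
that all coefficients are nonnegative. Compute both sides by repeated doubling
and addition, with one new variable for each operation. (Binary expansion serves
the same purpose in \cite{DO}.) An equation $v''=v+v'$ is the pair of balanced
inequalities expressing $v''+y_0=v+v'$, and a comparison $v\le v'$ is
$v+y_0\le v'+y_0$.

We obtain $O(\sigma)$ balanced inequalities in a vector $v$ of $N=O(\sigma)$
\emph{inner variables}, which include $z$ and $t$. Let $\Pi$ be the set of
solutions with $t\le1$. The original solution set is nonempty and bounded, so the
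only solution with $t\le0$ is $v=0$, and $\Pi$ projects onto $P_0$.
Lemma~\ref{hoffman}, applied to the system with $t\le0$, gives
$\|v\|_\infty\le\Lambda=N4^N$ on $\Pi$.

\emph{Step 2: the chains.} Put $z_{i,0}=z_i$ and $t_0=t$. Add variables and
balanced inequalities expressing, for $1\le i\le d$ and $1\le h\le L$,
\begin{equation}\label{chains}
\bar z_{i,0}+z_{i,0}=0,\qquad z_{i,h}=2z_{i,h-1},\qquad
\bar z_{i,h}=2\bar z_{i,h-1},\qquad t_{h-1}=2t_h .
\end{equation}
Add one last inequality, $t_L\le0$. Take the graph of the whole system, with the
modes \eqref{modes}. Then $L\le n=O(\sigma+dL)$ and $k=M+3\le n/4+3$.

For $z\in\br^d$, let $Yz$ be the assignment with $z_{i,h}=2^hz_i$ and
$\bar z_{i,h}=-2^hz_i$ for $1\le h\le L$, and all other variables zero. For
$h\ge1$ the centres $z_{i,h}$ and $\bar z_{i,h}$ have the same number of leaves,
and this number does not depend on $i$. So the mean subtracted in $\Phi Yz$ is
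zero, and $\|\Phi Yz\|^2=\kappa\|z\|^2$ for an integer $\kappa$ with
$4^L\le\kappa\le n4^L$. Set
\[
J=\Phi Y/\sqrt\kappa,\qquad c=\delta/\sqrt\kappa .
\]

\emph{Step 3: $\delta K$ is close to $\Phi YP_0$.} Let $x\in\delta K$, and let
$y$ be its values at the centres. By Lemma~\ref{gadget}, $F(y)\le\delta$. Hence
\[
t=2^Lt_L+\sum_{h=1}^L2^{h-1}(t_{h-1}-2t_h)\le2^LF(y)\le1 .
\]
By Lemma~\ref{hoffman}, the inner variables $v$ satisfy
$\|v-v^*\|_\infty\le\Lambda\delta$ for some $v^*\in\Pi$. Let $z^*\in P_0$ be the
projection of $v^*$.

The absolute residuals of the equations \eqref{chains} add up to at most
$\delta$. Thus $|z_{i,h}-2^hz_{i,0}|$ and $|\bar z_{i,h}+2^hz_{i,0}|$ are at most
$2^h\delta\le1$, while $2^h|z_{i,0}-z_i^*|\le\Lambda$. The inner variables, the
$\bar z_{i,0}$ and the $t_h$ are all at most $2\Lambda$ in absolute value.
Therefore
\begin{equation}\label{est}
\|y-Yz^*\|_\infty\le2\Lambda,\qquad \sum_j|\ell_j(y)|\le8\Lambda M\le2\Lambda n .
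\end{equation}
Lemma~\ref{gadget}(1) now gives
\begin{equation}\label{close}
\|x-\Phi Yz^*\|\le2\delta+2\Lambda n+2\Lambda\sqrt n\le6\Lambda n .
\end{equation}

Conversely, let $z^*\in P_0$. Lift it to $v^*\in\Pi$ and extend $v^*$ to an exact
solution $y$ of \eqref{chains}. Only the last inequality can be violated, so
$F(y)=2^{-L}t\le\delta$, and \eqref{est} holds again. By Lemma~\ref{gadget}(2)
and (1), some $x\in\delta K$ satisfies \eqref{close}.

Dividing by $\sqrt\kappa$, we get $d_H(cK,JP_0)\le6\Lambda n2^{-L}$. Since
$\Lambda=2^{O(\sigma)}$ and $n=O(\sigma L)$, this is at most $2^{-r}$ for a
suitable $L=O(\sigma+r)$.
\bbox

\noindent\textbf{Remark 1.} Some error must be allowed. The polar of $K$ in $X_k$
is $\partial T(0)$, which is a sum of segments and so has a centre of symmetry.
Thus no triangle with the origin in its interior is exactly a unit ball.

\medskip
Brieden \cite{Br} proved that, unless $\mathrm{P}=\mathrm{NP}$, the maximum
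Euclidean norm on a polytope given by inequalities cannot be approximated within
any constant factor in polynomial time. Theorem~\ref{univ} transfers this to
modes.

\begin{coro}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates
$\mu_k$ within a constant factor when $k$ is part of the input, even if
$u_1,\dots,u_{k-1}$ are supplied. This holds for graphs of either type in
Theorem~\ref{univ}.
\end{coro}
\prf
We have $|c/\mu_k-\max_{z\in P}\|z\||\le2^{-r}$. Vertices of $P$ have polynomial
encoding length. So if $P\ne\{0\}$, a polynomial value of $r$ makes this error
less than half of the maximum.
\bbox

\section{Iteration complexity of PS-DCA}\label{seciter}

\subsection{Finite termination}

We first record a form of the descent inequality of \cite[\S5]{QHYH} that retains
the angle between consecutive points.

\begin{lem}\label{step}
Let $x\in X_k$ be a unit vector, $\lambda>0$ and
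$l=\prox_{\lambda T}((1+\lambda E(x))x)$. Then $\langle x,l\rangle\ge1$ and
\[
T(l)\le E(x)\langle x,l\rangle-\|l-x\|^2/\lambda .
\]
\end{lem}
\prf
The vector $g=E(x)x+(x-l)/\lambda$ lies in $\partial T(l)$. By \eqref{subd},
$\langle g,x\rangle\le E(x)$, which says that $\langle x,l\rangle\ge1$. Hence
$\|l\|^2-\langle x,l\rangle\ge\|l-x\|^2$. Now expand $T(l)=\langle g,l\rangle$.
\bbox

The next theorem needs no assumption on the zeros of $T$. It is the analogue for
PS-DCA of the finite termination results in \cite{TV,CPQ}.

\begin{thm}\label{finite}
If $\inf_i\lambda_i>0$, then every sequence generated by PS-DCA or PSA for
problem \eqref{mode} is eventually constant and equal to a critical point.
\end{thm}
\prf
By Lemma~\ref{step} and the acceptance rule, $E(x^{i+1})\le E(l^i)\le E(x^i)$.
Let $E^*$ be the limit of these values. Since
$\|l^i\|\le1+\lambda_iE(x^0)$, the lemma also gives
\[
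\|l^i-x^i\|^2/\lambda_i^2\le\big(1/\lambda_i+E(x^0)\big)\big(E(x^i)-E(l^i)\big)\to0 .
\]
As $T$ is polyhedral, there are only finitely many sets $\partial T(l)$, and they
are closed. Choose a subsequence on which $x^i\to x^*$ and $\partial T(l^i)$ is
constant. This set contains the vectors $E(x^i)x^i+(x^i-l^i)/\lambda_i$, and
hence their limit $E^*x^*$. For an index $i$ of the subsequence we obtain
\[
E^*\|l^i\|\le T(l^i)=E^*\langle x^*,l^i\rangle .
\]
So $E(l^i)=E^*$, and either $E^*=0$ or $l^i/\|l^i\|=x^*$. In both cases
$l^i/\|l^i\|$ is critical, and is thus fixed by the proximal step. No DCA step is
accepted from this index on, since it would lower $E$ below $E^*$.
\bbox

\subsection{An exponential lower bound}

\begin{thm}\label{slow}
For all sufficiently large integers $r$ and every integer $1\le R\le2^r$, there
is a problem \eqref{mode} with $r\le n=O(r)$, $m\ge n/2$ and $\mu_k>0$, together
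with a unit vector $x^0\in X_k$ and a two-dimensional subspace $H\subset X_k$,
such that the following hold. The graph can be of either type in
Theorem~\ref{univ}.

(1) Every critical point $x$ with $E(x)\le E(x^0)$ satisfies
$E(x)\le(1+4^{-r})\mu_k$.

(2) Start PS-DCA at $x^0$, with arbitrary $\lambda_i,\rho_i>0$ and
$\epsilon'\ge0$. Suppose that the projection of each $w^i$ on $H$ has length at
most $1/(4R)$. Then
\[
E(x^i)\ge R\mu_k\qquad\text{for all } i\le2^{r-3}.
\]
\end{thm}
\prf
Let $\epsilon=4^{-r}$, $\omega=(\epsilon,\epsilon)$ and $f=\omega+(2R,1)$. Let
$\Gamma$ be the quarter of the unit circle between $(-1,0)$ and $(0,1)$, and put
\[
\Omega=\conv\big(\{0\}\cup(\omega+\Gamma)\cup\{f\}\big).
\]
Along $\omega+\Gamma$ the norm increases very slowly. The boundary then continues
horizontally to the farthest point $f$.

Appendix~\ref{appB} gives a polygon $P$ with a description of size $O(r)$ and
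$d_H(P_0,\Omega)\le\epsilon^3$. Apply Theorem~\ref{univ} with $6r$ in place of
$r$. Writing $\tilde K=cK$ and $\nu=2\epsilon^3$, we have
\[
d_H(\tilde K,J\Omega)\le\nu .
\]
Both sets lie in the ball of radius $3R$. Let $H\subset X_k$ be a plane
containing the projection of $J\br^2$ on $X_k$. To a nonzero $x\in X_k$ we attach
the point $p(x)=cx/T(x)\in\tilde K$, whose norm is $c/E(x)$.

Every point of $\Omega$ has the form $\omega+y+(\tau,0)$ with $\|y\|\le1$ and
$\tau\ge0$. Consequently
\begin{equation}\label{disk}
z\in\Omega,~z_1\le\epsilon\quad\Longrightarrow\quad\|z-\omega\|\le1 .
\end{equation}
With $a=J(1,0)$, we also get
\begin{equation}\label{tube}
\tilde K\subset\{y+\tau a\mid\|y\|\le1+2\epsilon,~\tau\ge0\}.
\end{equation}
In particular, $\|p\|\le1+2\epsilon$ whenever $p\in\tilde K$ and
$\langle p,a\rangle\le0$. Let $x^0$ be the direction of a point of $\tilde K$
within $\nu$ of $J(\epsilon-1,\epsilon)$. Then
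\begin{equation}\label{start}
\langle p(x^0),a\rangle\le-1+2\epsilon,\qquad\|p(x^0)\|\ge1-2\epsilon .
\end{equation}

(1) Let $x$ be critical with $E(x)\le E(x^0)$, and choose $z\in\Omega$ with
$\|p(x)-Jz\|\le\nu$. Then $\|z\|\ge1/2$. By \eqref{crit} and the Hausdorff bound,
\begin{equation}\label{gap}
\langle z,y-z\rangle\le12R\nu\le\zeta:=24\epsilon^{5/2}\qquad\forall y\in\Omega .
\end{equation}

Suppose that $z_1\le0$. Then $e=z/\|z\|$ lies in $\Gamma$, and the component of
$\omega$ orthogonal to $e$ has length at least $\epsilon$. By \eqref{disk},
$\|z\|-\langle\omega,e\rangle\le1-\epsilon^2/2$. So $y=\omega+e$ gives
$\langle z,y-z\rangle\ge\epsilon^2/4$, which contradicts \eqref{gap}.

Thus $z_1>0$, and $0\le z\le f$ coordinatewise. Taking $y=f$ yields
\[
z_1(f_1-z_1)+z_2(f_2-z_2)\le\zeta ,
\]
where both terms are nonnegative. As $f_1\ge2$, either $z_1\le\zeta$ or
$z_1\ge f_1-\zeta$. In the first case $z_2\ge1/4$, and \eqref{disk} gives
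$f_2-z_2\ge\epsilon^2/8$, again a contradiction. So $z_1\ge(1-\zeta)f_1$. All
points of $\Omega$ satisfy $f_1z_2\ge f_2z_1$, hence also $z_2\ge(1-\zeta)f_2$.
Therefore
\[
\frac{E(x)}{\mu_k}=\frac{\max_{y\in\tilde K}\|y\|}{\|p(x)\|}
\le\frac{\|f\|+\nu}{(1-\zeta)\|f\|-\nu}\le1+\epsilon .
\]

(2) By monotonicity and \eqref{start}, all points $p(x^i)$ and $p(l^i)$ have norm
at least $1-2\epsilon$. We claim that $t^i=0$ for all $i$. Otherwise
$E(l^i)w^i-\rho_it^i\in\partial T(t^i)$ gives
$T(t^i)<E(l^i)\langle w^i,t^i\rangle$, that is,
\[
\langle w^i,p(t^i)\rangle>\|p(l^i)\|\ge1-2\epsilon .
\]
But the assumption on $w^i$ bounds the left side by $3/4+\nu$. This proves the
claim, so $x^{i+1}=l^i/\|l^i\|$.

Write $p=p(x^i)$ and $q=p(x^{i+1})$. Whatever $\lambda_i$ is, Lemma~\ref{step}
gives $\langle p,q\rangle\ge\|p\|^2$. Suppose that $\langle p,a\rangle\le-1/2$,
and write $q=y+\tau a$ as in \eqref{tube}. Then
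$\langle p,y\rangle\ge\|p\|^2+\tau/2$, and so
\[
\|y-p\|^2+\tau\le\|y\|^2-\|p\|^2\le8\epsilon .
\]
Hence $\langle q-p,a\rangle\le\sqrt{8\epsilon}+8\epsilon\le3\cdot2^{-r}$.
Induction from \eqref{start} shows that $\langle p(x^i),a\rangle\le-1/2$ for all
$i\le2^{r-3}$. For these $i$ we have $\|p(x^i)\|\le1+2\epsilon$, and therefore
$E(x^i)/\mu_k\ge(2R-\nu)/(1+2\epsilon)\ge R$.
\bbox

\begin{coro}\label{slowcor}
For suitable $R$, the problems and initial points of Theorem~\ref{slow} have the
following properties, for all choices of the parameters of the algorithm.

(1) PSA stays a factor $2^{\Omega(n)}$ above $\mu_k$ for $2^{\Omega(n)}$
iterations.

(2) Let $V$ be a uniformly random orthonormal basis of $X_k$. With probability at
least $1-1/n$, PS-DCA with the selection rule of \cite{QHYH} stays a factor
$\Omega(\sqrt{n/\log n})$ above $\mu_k$ for $2^{\Omega(n)}$ iterations.
\end{coro}
\prf
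For (1), take $R=2^r$. For (2), the projection on $H$ of a uniformly random unit
vector of $X_k$ is longer than $1/(4R)$ with probability
\[
\Big(1-\frac1{16R^2}\Big)^{(m-2)/2}\le\exp\Big(-\frac{m-2}{32R^2}\Big).
\]
This is at most $n^{-2}$ if $R=\lfloor c_0\sqrt{r/\log r}\rfloor$ with a small
constant $c_0>0$. Take a union bound over the $m$ vectors of $V$.
\bbox

\noindent\textbf{Remark 2.} The delay is not caused by a poor local minimizer. If
$\inf_i\lambda_i>0$, Theorems~\ref{finite} and~\ref{slow}(1) show that these runs
do end within a factor $1+4^{-r}$ of the optimum. Also, the factor in
Corollary~\ref{slowcor}(2) is close to the level at which the DCA step must
become effective. For any basis $V$, some $w\in\pm V$ has
$\langle w,u_k\rangle\ge1/\sqrt m$. If $E(l^i)>\sqrt m\,\mu_k$, then
$E(l^i)w\notin\partial T(0)$, and this direction gives $t^i\ne0$ and
$E(t^i)<E(l^i)$.

\section{Approximation of the lowest frequencies}\label{secapp}

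In this section $k$ is $2$ or $3$, and the algorithm is arbitrary. The lower
bounds thus cover every deterministic polynomial-time implementation of PS-DCA,
however it chooses $x^0$, $V$ and $w^i$. Both constructions use arcs of two
kinds, light and heavy, as in the closure problem \cite{Pic}. A nonempty proper
set of vertices is \emph{closed} if no heavy arc leaves it.

\subsection{The second frequency}

We start with a guarantee that is better than the order $\sqrt n$ of Remark 2.
By monotonicity, PS-DCA inherits it when started at the vector obtained.

\begin{prop}\label{upper}
A nonzero $x\in X_2$ with $E(x)=O(n^{1/4}\sqrt{\log n})\,\mu_2$ can be computed in
polynomial time.
\end{prop}
\prf
Let $S^*$ be optimal and $v=\|\chi_{S^*}\|^2$. A set $S_1$ of minimum cut has
$E(\chi_{S_1})\le\sqrt{2v}\,\mu_2$. The algorithm of Leighton and Rao \cite{LR}
for directed graphs finds a set $S_2$ that minimizes $\cut(S)/\|\chi_S\|^2$
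within a factor $O(\log n)$. Then $E(\chi_{S_2})=O(\log n)\sqrt{n/v}\,\mu_2$. The
smaller of the two values is at most their geometric mean.
\bbox

\begin{thm}\label{second}
Let $\alpha$ be nondecreasing. Suppose that $\mu_2$ can be approximated within
$\alpha(n)$ in polynomial time on strongly connected graphs with integer weights
at most $n^2$. Then $D(G,s)$ can be approximated within $40\,\alpha(2N^2)^2$ in
polynomial time. Consequently, the ratio $n^{1/(\log\log n)^{C}}$ is impossible
under ETH, for some constant $C$, and the ratio $n^{o(1)}$ is impossible under
Gap-ETH.
\end{thm}
\prf
Let $G$ have $N$ vertices and $M$ edges, let $2\le s\le N$, and write
$D=D(G,s)$. If $M<\lfloor s/2\rfloor$, then $D=M$. So we may assume that
$D\ge\lfloor s/2\rfloor\ge s/3$.

The vertices of our graph are the vertices and the edges of $G$, a hub $h$, and a
set $Z$ of $N+M+1$ further vertices, one of which is called $o$. Thus
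$n=2(N+M+1)\le2N^2$. The light arcs are $v\to o$, of weight $1$, for each vertex
$v$ of $G$, and $h\to o$, of weight $s$. Heavy arcs, of weight $n^2$, go from
each edge of $G$ to its two ends, from each vertex of $G$ to $h$, and from each
vertex of $Z$ to all other vertices. The graph is strongly connected.

A set that is not closed has $E(\chi_S)\ge2n^{3/2}>E(\chi_{\{h\}})$, so it is not
optimal. The closed sets are $S=\{h\}\cup U\cup F$, where $U$ is a set of
vertices of $G$ and $F$ is a set of edges with both ends in $U$. They satisfy
$\cut(S)=s+|U|$ and $|S|/2\le\|\chi_S\|^2\le|S|$. Let $e(U)$ be the number of
edges spanned by $U$. Then
\[
\frac\Theta2\le\frac1{\mu_2^2}\le\Theta,\qquad
\Theta:=\max_U\frac{1+|U|+e(U)}{(s+|U|)^2}.
\]

A densest set of size $s$ shows that $\Theta\ge D/(4s^2)$. For the upper bound,
note that $e(U)\le D$ if $|U|\le s$. If $|U|>s$, averaging over the subsets of
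size $s$ gives $e(U)\le2D|U|^2/s^2$. Moreover
$(1+|U|)/(s+|U|)^2\le1/s\le3D/s^2$. Hence
\[
\frac{D}{8s^2}\le\frac1{\mu_2^2}\le\frac{5D}{s^2}.
\]
This proves the first assertion. The others follow from Theorem~\ref{dks}, after
increasing $C$.
\bbox

In particular, a ratio $n^{\gamma}$ with $\gamma<1/16$ would approximate $D(G,s)$
with an exponent below the value $1/4$ obtained in \cite{BCCFV}.

\subsection{The third frequency}

The space $X_3$ depends on the exact second mode. On a directed graph, two almost
equally good candidates for $u_2$ can lead to completely different values of
$\mu_3$. We combine this with the hardness of finding a closed set of prescribed
size, for which see \cite{FY}.

\begin{thm}\label{third}
Let $p$ be a polynomial with nonnegative integer coefficients. Given a strongly
connected graph with integer weights in binary, it is NP-hard to approximate
$\mu_3$ within $2^{p(n)}$. This holds however ties in the choice of $u_2$ are
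broken.
\end{thm}
\prf
We decide whether a graph $G$ with $N$ vertices and $M\ge\binom s2$ edges has a
clique of size $s$, where $2\le s\le N$. Put
\[
B=(N+1)M+N,\qquad\tau=(N+1)\tbinom s2+s\le B,\qquad n=8B\ge40 .
\]
The \emph{middle} of our graph consists of the vertices of $G$ and a block of
$N+1$ vertices for each edge of $G$, so it has $B$ vertices. There are also two
vertices $b,b'$, a block $A$ of $n/2-\tau-2$ vertices, and a block $Z$ containing
the remaining vertices.

Heavy arcs have weight $W=4n^52^{p(n)}$. They join all ordered pairs within each
block. They also go from each edge block to the ends of its edge, from the middle
to $A$, from $A$ to $b$ and $b'$, and from $Z$ to all other vertices. Three light
arcs enter $Z$. Those from $b$ and $b'$ have weight
$\beta=\lfloor2n^2\sqrt{n-1}\rfloor+1$, and one from $A$ has weight
$n^3-2\beta>0$. The graph is strongly connected.

The closed sets are $\{b\}$, $\{b'\}$, $\{b,b'\}$ and the \emph{large} sets. A
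large set consists of $A\cup\{b,b'\}$, a set $U$ of vertices of $G$, and the
blocks of a set $F$ of edges with both ends in $U$. Its cut is $n^3$, and its
size is $n/2+\Delta$, where $\Delta=(N+1)|F|+|U|-\tau\in[-B,B]$. Thus
\[
E(\chi_S)=2n^{5/2}(1-4\Delta^2/n^2)^{-1/2}.
\]
We have $\Delta=0$ exactly when $|U|=s$ and $|F|=\binom s2$, which is possible
if and only if the clique exists. By the choice of $\beta$,
\[
2n^{5/2}<E(\chi_{\{b\}})=E(\chi_{\{b'\}})<2n^{5/2}(1-4/n^2)^{-1/2}.
\]
The set $\{b,b'\}$ and all sets that are not closed have larger values than
$\{b\}$.

Suppose that there is no clique. By symmetry we may assume that $u_2$ is a
multiple of $\chi_{\{b\}}$. The vector with $x_b=0$, $x_{b'}=n-2$ and all other
entries $-1$ lies in $X_3$, and no heavy arc contributes to $T(x)$. Hence
$\mu_3\le2n^3$.

Suppose that there is a clique. Then $u_2$ is a multiple of $\chi_S$ for a large
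set $S$ of size $n/2$. For every set $S'$,
\[
\langle\chi_S,\chi_{S'}\rangle=|S\cap S'|-|S'|/2\ge-n/2 .
\]
If $S'$ is closed, this number is at least $1/2$. That is clear for
$S'\subseteq\{b,b'\}$, and for large $S'$ the number is at least
$(n/2-B)-(n/4+B/2)=B/2$.

Decompose a unit vector $x\in X_3$ as in \eqref{level}. Let $\theta$ and
$\theta'$ be the sums of the coefficients of the closed sets and of the other
sets, respectively. From $\langle\chi_S,x\rangle=0$ we get $\theta\le n\theta'$,
and from $\|x\|=1$ we get $\theta+\theta'\ge2/\sqrt n$. So $\theta'\ge n^{-2}$,
and $T(x)\ge W\theta'$ yields $\mu_3\ge4n^32^{p(n)}$. The two cases differ by
more than a factor $2^{p(n)}$.
\bbox

\noindent\textbf{Remark 3.} It is asserted in \cite[Property 1]{GON}, and
repeated in \cite{QHYH}, that the modes minimize $\sum_kT(u_k)$ among orthonormal
bases. The experiments in \cite[\S5.1]{YQHH} already speak against this. On
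directed graphs it fails by an unbounded factor. Take
\[
T(x)=W[x_3-x_1]_++W[x_4-x_2]_++|x_1-x_2|+|x_3-x_4| .
\]
Then $u_2=(1,1,-1,-1)/2$, and $T$ is a norm on $X_3$. Hence
$T(u_3)+T(u_4)\ge T((1,-1,-1,1)/2)>W$. But the basis consisting of $u_1$,
$(1,0,-1,0)/\sqrt2$, $(0,1,0,-1)/\sqrt2$ and $(1,-1,1,-1)/2$ has total variation
$2+2\sqrt2$.

\section{Conclusion}\label{conclud}

When the index is allowed to grow, the mode problems of directed graphs reproduce
norm maximization over arbitrary rational polytopes to exponential accuracy. This
limits what can be proved about PS-DCA. With step sizes bounded away from zero it
terminates finitely, but it can take exponentially long even when no poor
critical point lies below the initial value. A better initial point improves the
guarantee for the second mode. Under ETH, no polynomial-time choice of initial
point, basis or subgradient removes an almost polynomial loss.

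Our iteration bound uses a growing index and a special initial point, and we do
not know whether it holds for fixed $k$ or from a random start. All our lower
bounds use the directions of the arcs, so they say nothing about undirected
graphs. The best approximation ratio for the second frequency, which lies between
the bounds of Theorem~\ref{second} and Proposition~\ref{upper}, also remains to
be determined.

\appendix

\section{Proof of version (b) of Theorem \ref{univ}}\label{appA}

Take the graph of version (a), built with $r+1$ in place of $r$, and call its
variation $T_0$. Let $x_0$ denote the value at the centre of $y_0$. Define
\begin{align*}
T_1(x)&=\sum_{\text{centres }v}|x_v-x_0|
+\sum_j\big(|x_{a_j}-x_{a_j'}|+|x_{b_j}-x_{b_j'}|\big),
&T_2(x)&=\sum_{v\ne o}[x_v-x_o]_+,\\
T_3(x)&=\sum_jj\big(|x_{a_j}-x_0|+|x_{b_j}-x_0|\big),
&T_4(x)&=[x_o-x_0]_+ .
\end{align*}
For $0<\eta\le1/2$, the function $T^\eta=\sum_{h=0}^4\eta^hT_h$ is the directed
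variation of a strongly connected graph. Each $T_h$ is at most $2n^2$ on the unit
sphere.

\emph{Step 1: lexicographic minimizers.} We show that each vector in
\eqref{modes} after $u_1$ is the unique lexicographic minimizer of
$(T_0,T_1,T_2,T_3)$ among unit vectors orthogonal to its predecessors.

All four functions vanish at $u_2$. Conversely, $T_1=T_3=0$ makes $x$ constant
outside $o$, and $T_2=0$ then determines the sign. This settles $u_2$.

Now let $1\le j\le M$. At $u_{j+2}$ the four values are $(0,0,1,j)$. Let
$x\in X_{j+2}$ be a unit vector with $T_0(x)=T_1(x)=0$. Then $x_o=0$, and $x$ is
constant on each pair $A_h=\{a_h,a_h'\}$, on each pair $B_h=\{b_h,b_h'\}$, and on
the set of centres, which has more than two elements. The positive and negative
parts of $x$ both have $\ell_1$ norm $T_2(x)$. So $\|x\|_\infty\le T_2(x)/2$, and
\[
1=\|x\|^2\le\|x\|_\infty\|x\|_1\le T_2(x)^2 .
\]
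Equality forces $x$ to be $1/2$ on one pair, $-1/2$ on another, and zero
elsewhere. Since $T_0(x)=0$, these pairs are some $A_h$ and some $B_{h'}$,
respectively. Orthogonality to $u_3,\dots,u_{j+1}$ gives $h,h'\ge j$. Thus
$T_3(x)=(h+h')/2\ge j$, with equality only for $x=u_{j+2}$.

\emph{Step 2: the choice of $\eta$.} Let $2\le j<k$, and let $x$ minimize
$T^\eta$ on the unit sphere of $X_j$. Strong connectivity gives $T^\eta(x)>0$. As
in \cite[Theorem 4]{YQHH}, consider the subspace of all $x'\in X_j$ with
$x'_u=x'_v$ whenever $x_u=x_v$. On it, $T^\eta$ is linear near $x$. If its
dimension exceeded one, we would have $T^\eta(x\pm y)=T^\eta(x)$ for some nonzero
$y$ in it. One of $x\pm y$ has norm greater than one, which contradicts
minimality.

So this subspace is a line, defined by equations with coefficients $0,\pm1$. By
Cramer's rule, $x$ is a normalized integer vector whose entries before
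normalization are at most $n^n$ in absolute value. The same is true of $u_j$. At
such points $T_h^2$ is rational with denominator at most $n^{2n+1}$. Two distinct
values of $T_h$ therefore differ by at least $\gamma=1/(4n^{4n+4})$. If
$4n^2\eta<\gamma$, the first difference in the lexicographic order outweighs all
later terms of $T^\eta$. Step 1 then gives $x=u_j$. By induction on $j$, the
vectors \eqref{modes} are the unique first $k-1$ modes of $T^\eta$.

\emph{Step 3: the unit ball.} Let $K$ and $K^\eta$ be the unit balls of $T_0$ and
$T^\eta$ in $X_k$. By \eqref{close}, $K$ lies in a ball of radius
$\varrho=2^{O(n)}$. Hence $T_0\le T^\eta\le(1+4n^2\eta\varrho)T_0$ on $X_k$, and
$d_H(K^\eta,K)\le4n^2\eta\varrho^2$. Since $r\le n$, the choice $\eta=n^{-Cn}$
with a large integer constant $C$ makes this at most $2^{-r-1}$ and meets the
condition of Step 2. As $c\le1$, we obtain $d_H(cK^\eta,JP_0)\le2^{-r}$. The
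weights have $O(n\log n)$ binary digits.
\bbox

\section{The polygon used in Theorem \ref{slow}}\label{appB}

Compact polyhedral approximations of the disk are due to Ben-Tal and Nemirovski
\cite{BTN}. To keep the data integral and of linear size, we use the sawtooth
approximation of the parabola \cite{Yar,BHH}. Let $N=3r$ and consider the system
\[
0\le g_0\le\alpha,\qquad
0\le g_h\le2\min\{g_{h-1},\alpha-g_{h-1}\}\quad(1\le h\le N),\qquad
\gamma=g_0-\sum_{h=1}^N4^{-h}g_h .
\]
First let $\alpha=1$, $s=g_0$ and $\phi(g)=g(1-g)$. We have
\[
\phi(g_{h-1})\ge\phi(g_h/2)=\big(g_h+\phi(g_h)\big)/4,
\]
with equality if $g_h$ is as large as allowed. Iterating gives
$s^2\le\gamma\le s$. If all $g_h$ are as large as allowed, it gives
$\gamma\le s^2+4^{-N-1}$.

The inequalities $s^2\le\gamma\le s$ say that $(\gamma-1,2s)/(1+\gamma)$ lies in
$\conv\,\Gamma$. For $\gamma=s^2$ this formula parametrizes $\Gamma$, and its
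derivative in $\gamma$ has norm less than $4$. So every point of $\Gamma$ is
within $4^{-N}=\epsilon^3$ of a point obtained from the system.

Now let $\alpha$ vary, and define
\[
P=\{\omega+(\gamma-\alpha,2g_0)+\tau(2R,1)\mid
\text{the system holds},~\tau\ge0,~\alpha+\gamma+\tau=1\}.
\]
The system is homogeneous, and $\alpha=0$ forces $\gamma$ and all $g_h$ to
vanish. Hence the solution set is bounded, $P_0\subset\Omega$, and
$d_H(P_0,\Omega)\le\epsilon^3$. The sum in $\gamma$ equals $s_1$, where
$s_{N+1}=0$ and $4s_h=g_h+s_{h+1}$. With these variables the description has
$O(r)$ nonzero coefficients. A bounded number of them have $O(r)$ digits, and the
others are at most $4$ in absolute value. Its size is therefore $O(r)$.
\bbox

\begin{thebibliography}{99}\small

\bibitem{AD} E.~Andrade and G.~Dahl. Combinatorial Fiedler theory and graph
partition. \emph{Linear Algebra Appl.}, 687, 2024.

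\bibitem{BHH} B.~Beach, R.~Hildebrand, and J.~Huchette. Compact mixed-integer
programming formulations in quadratic optimization. \emph{J. Global Optim.}, 84,
2022.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the
second-order cone. \emph{Math. Oper. Res.}, 26, 2001.

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and
A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation
for densest $k$-subgraph. In \emph{STOC}, 2010.

\bibitem{Bh} V.~Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace
distortion. arXiv:2611.22531, 2026.

\bibitem{BLUB} X.~Bresson, T.~Laurent, D.~Uminsky, and J.~von Brecht. Convergence
and energy landscape for Cheeger cut clustering. In \emph{NIPS}, 2012.

\bibitem{Br} A.~Brieden. Geometric optimization problems likely not contained in
APX. \emph{Discrete Comput. Geom.}, 28, 2002.

\bibitem{CPQ} Y.~Chen, S.~Pan, and A.~Qi. Explicit KL exponents for PLQ functions
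on the sphere. arXiv:2611.32392, 2026.

\bibitem{DO} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim
3-way transportation programs. \emph{SIAM J. Optim.}, 17, 2006.

\bibitem{FY} U.~Feige and O.~Yahalom. On the complexity of finding balanced
oneway cuts. \emph{Inform. Process. Lett.}, 87, 2003.

\bibitem{GON} B.~Girault, A.~Ortega, and S.~S. Narayanan. Irregularity-aware
graph Fourier transforms. \emph{IEEE Trans. Signal Process.}, 66, 2018.

\bibitem{HB} M.~Hein and T.~B\"uhler. An inverse power method for nonlinear
eigenproblems with applications in 1-spectral clustering and sparse PCA. In
\emph{NIPS}, 2010.

\bibitem{HS} M.~Hein and S.~Setzer. Beyond spectral clustering: tight relaxations
of balanced graph cuts. In \emph{NIPS}, 2011.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.

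\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and
their use in designing approximation algorithms. \emph{J. ACM}, 46, 1999.

\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of
approximating densest $k$-subgraph. In \emph{STOC}, 2017.

\bibitem{Pic} J.-C. Picard. Maximal closure of a graph and applications to
combinatorial problems. \emph{Management Sci.}, 22, 1976.

\bibitem{QHYH} A.~Qi, J.~Huang, L.~Yang, and C.~Huang. A proximal algorithm
incorporating difference of convex functions optimization for solving a class of
single-ratio fractional programming. arXiv:2510.19408, 2025.

\bibitem{SBD} S.~Sardellitti, S.~Barbarossa, and P.~Di~Lorenzo. On the graph
Fourier transform for directed graphs. \emph{IEEE J. Sel. Top. Signal Process.},
11, 2017.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{TV} M.~C. Tsakiris and R.~Vidal. Dual principal component pursuit.
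\emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{YQHH} L.~Yang, A.~Qi, C.~Huang, and J.~Huang. Graph Fourier transform
based on $\ell_1$ norm variation minimization. \emph{Appl. Comput. Harmon.
Anal.}, 52, 2021. Numbering as in arXiv:1908.06672.

\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU
networks. \emph{Neural Networks}, 94, 2017.

\end{thebibliography}
\end{document}
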